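# The Best Fidelity Exponent for Weighted Basis Pursuit Dequantizing with Oversampled Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract—** Weighted ℓ_p minimization (0 < p ≤ 1) under an ℓ_q constraint (2 ≤ q ≤ ∞) recovers sparse signals from measurements with bounded noise. We ask which q minimizes its error. We consider a fixed signal of sublinear sparsity, Gaussian measurements, small i.i.d. bounded noise, and a constraint radius equal to the noise norm. As the ratio r of the number of measurements to an explicit effective dimension tends to infinity, we find the error, with its leading constant, at every scale of q. Let the probability that the noise magnitude is within t of its bound be asymptotically proportional to t^β. For β > 2 the best q stays bounded. For β < 2 it is of order r^{1/β}, the error is of order r^{−1/β}, and q = ∞ is worse by a constant factor. For uniform noise, the best q thus grows linearly with r and beats consistent reconstruction by more than 1.8 dB.

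**Index Terms—** Bounded noise, compressed sensing, consistent reconstruction, dequantizing, weighted ℓ_p minimization.

## I. INTRODUCTION

Compressed sensing estimates a $K$-sparse vector $x\in\mathbb R^N$ from $M$ noisy linear measurements $\hat y=\Phi x+\tau n$, where $\tau$ is the noise level. Bounded noise, such as quantization error, is poorly described by its ℓ_2 norm. The basis pursuit dequantizer of [1] therefore constrains the ℓ_q norm of the residual. Abou Saleh, Alajaji and Chan [2] combine this constraint with a nonconvex objective and a support estimate $\tilde T$. Their program, WBPDQ$_{p,q}$, is

$$\min_{\hat x}\ \sum_j w_j^p|\hat x_j|^p\quad\text{subject to}\quad \|\Phi\hat x-\hat y\|_q\le\tau\varepsilon,\tag{1}$$

where $w_j=w\in[0,1]$ on $\tilde T$ and $w_j=1$ elsewhere. They prove stability and test several Beta noise laws. In their experiments the best $q$ is 3 for uniform noise, exceeds 2 for Beta(½,½) and Beta(2,2), and equals 2 for Beta(5,1). This raises the question of how the best $q$ depends on the noise, the number of measurements and the support information.

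Existing guarantees are upper bounds, so they cannot rank exponents. The analysis in [1] limits $q$ to order $\log M$ and gives error $O(1/\sqrt{\log M})$. In [3] that limit is removed, but the bound does not decay with $M$. For consistent basis pursuit ($q=\infty$), [4] proves decay $M^{-1/4}$. Faster decay is known for intractable sparse consistent estimates [5] and for a convex program that is given a convex set containing the signal [6].

The closest results come from statistics. For a scalar location parameter, Kao, Xu and Zhang [7] tune $q$ through the asymptotic variance and obtain the rate $M^{-1/\min(\beta,2)}$ up to logarithms. The special role of $\beta=2$ thus already appears in their work. The ℓ_∞ estimator and its sparse version are bounded in [8], and [9] shows that adaptive ℓ_q regression is near-optimal for symmetric log-concave noise. Exact errors for a fixed convex loss, with $M$ proportional to $N$, are derived in [10], [11].

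We compute the exact error of (1) when the sparsity is sublinear and $q$ may grow at any rate. The leading constant is essential. For $\beta<2$ all sufficiently large exponents give the same order of error, and only the constant shows that the best one is finite. The reduction to a scalar problem uses Gordon's inequality in the manner of [12], [13]. The new steps are the analysis of the ℓ_q ball near the edge of the noise distribution and the optimization over $q$.

## II. CHOOSING THE FIDELITY EXPONENT

Let $x$ and $\tilde T$ be deterministic. Put $T_0=\operatorname{supp}x$, $|T_0|=K$, $|\tilde T|=\rho K$ and $|\tilde T\cap T_0|=\alpha\rho K$. The parameters $p,w,\alpha,\rho$ are fixed, with $\kappa=1-(1-w^2)\alpha\rho>0$. Define an index $k$ and an effective dimension $d$ by

$$(k,d)=\begin{cases}(1,\ 2\kappa K\ln(N/K)),&p=1,\\ (2,\ K),&p<1,\ w>0,\\ (2,\ |T_0\cup\tilde T|),&p<1,\ w=0.\end{cases}$$

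We consider a sequence of problems satisfying the following assumptions.

- **(A1)** $\Phi$ has i.i.d. $\mathcal N(0,1)$ entries and is independent of $n$. The radius is $\varepsilon=\|n\|_q$, the least one for which $x$ is feasible.
- **(A2)** The $n_i$ are i.i.d. with a fixed density on $[-1,1]$, and $\mathbb P(|n_1|\ge1-t)\sim ct^\beta$ as $t\downarrow0$, where $c,\beta>0$. Symmetry is not required.
- **(A3)** $K$, $N/K$ and $r=M/d$ tend to infinity. If $p<1$, then also $M\ge C_0K\ln(N/K)$ for a sufficiently large constant $C_0(\rho)$.

We measure performance by the small-noise error

$$E(q)=\limsup_{\tau\downarrow0}\ \sup_{\hat x\text{ solves (1)}}\|\hat x-x\|_2/\tau .$$

The proofs give the same asymptotics with $\liminf$ and $\inf$. Put

$$a=(cr)^{-1/\beta},\qquad m_\nu=\mathbb E|n_1|^\nu,\qquad V(q)=\frac{m_{2q-2}}{(q-1)^2m_{q-2}^2}.$$

About $d$ noise samples have magnitude within $a$ of the bound 1. The quantity $V(q)$ is the classical asymptotic variance of ℓ_q regression. By (A2), as $\nu,q\to\infty$,

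$$m_\nu\sim c\,\Gamma(\beta+1)\nu^{-\beta},\qquad V(q)\sim\frac{q^{\beta-2}}{2^\beta c\,\Gamma(\beta+1)}.\tag{2}$$

*Definition 1:* Let $\mu$ be the product of the measure $\beta t^{\beta-1}dt$ on $t>0$ and the standard normal law of $g$. For $\theta,z\in(0,\infty)$, let the function $\zeta(t,g)>0$ and the number $\eta>0$ solve

$$\zeta=\eta\, e^{\theta(zg-t-\zeta)},\qquad \int\zeta\,d\mu=\eta\,\Gamma(\beta+1)\theta^{-\beta}.\tag{3}$$

For $\theta=\infty$, let $\zeta=(zg-t)_+$. Set $\Delta_\theta(z)=\|\zeta\|_{L^2(\mu)}$ and $\Delta_\theta(0)=0$. Let $z_k(\theta)$ be the maximizer of $z^k-\Delta_\theta(z)^k$ over $z\ge0$.

Lemma 1 in the Appendix shows that these objects exist and are unique. With $G_\nu=\mathbb E g_+^\nu$, it also gives

$$z_1(\infty)=\Big(\frac{2}{(\beta+2)G_\beta}\Big)^{1/\beta},\qquad z_2(\infty)=G_\beta^{-1/\beta}.\tag{4}$$

**Theorem 1:** Assume (A1)–(A3). Let $q\in[2,\infty]$ vary along the sequence so that $qa\to\theta\in[0,\infty]$. Then, in probability,

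$$\frac{E(q)}{\sqrt{kV(q)/r}}\to1\quad\text{if }\theta=0,\qquad\qquad \frac{E(q)}{a}\to z_k(\theta)\quad\text{if }\theta>0.$$

Let $\mathcal E(q)$ be a median of $E(q)$, and let $\mathcal E^*=\inf_{q\in[2,\infty]}\mathcal E(q)$. Call a sequence of exponents *optimal* if $\mathcal E(q)\sim\mathcal E^*$.

**Theorem 2:** Assume (A1)–(A3).

1. If $\beta<2$, the minimizers of $z_k$ on $(0,\infty]$ form a nonempty compact set $\Theta\subset(0,\infty)$, and
$$\mathcal E^*\sim a\min z_k,\qquad \min z_k<z_k(\infty).$$
A sequence is optimal if and only if $\operatorname{dist}(qa,\Theta)\to0$. In particular, optimal exponents are of order $r^{1/\beta}$.
2. If $\beta\ge2$, then $\mathcal E^*\sim\sqrt{kV_*/r}$, where $V_*=\inf_{2\le q<\infty}V(q)>0$. A sequence is optimal if and only if $qa\to0$ and $V(q)\to V_*$. For $\beta>2$, optimal exponents remain bounded.

Both theorems are proved in the Appendix.

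*Remark 1:* The zero-mean laws tested in [2], rescaled to satisfy (A2), fall into all three regimes.

| Noise | $\beta$ | Optimal $q$ | Order of $\mathcal E^*$ |
|---|---|---|---|
| Beta(½,½) | ½ | order $r^2$ | $r^{-2}$ |
| Uniform | 1 | order $r$ | $r^{-1}$ |
| Beta(2,2) | 2 | any $q\to\infty$ with $q=o(\sqrt r)$ | $r^{-1/2}$ |
| Beta(5,1) | 5 | bounded | $r^{-1/2}$ |

For Beta(2,2), $V(q)=(q+1)^2/(12q^2-3)$ decreases from $1/5$ to $1/12$, which gives the third row.

The last row is an effect of centering. The mean of Beta(5,1) lies near the endpoint where the density jumps, so a large $q$ sees only the other endpoint. Subtracting a constant from the measurements to center the *support* of the noise gives $\beta=1$. The best error then drops from order $r^{-1/2}$ to order $r^{-1}$.

*Remark 2:* Support information enters only through $d$. For $\beta<2$, the gain over $q=2$ is $10(2/\beta-1)\log_{10}(M/d)+O(1)$ dB. This agrees with the observation in [2] that the gain widens with $M$ and with the accuracy of $\tilde T$.

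*Remark 3:* The advantage over $q=\infty$ does not require knowing $\|n\|_q$. Theorem 1 also holds with $\varepsilon^q=(1+d^{-1/3})Mm_q$ when $0<\theta<\infty$, and with $\varepsilon=1$ when $q=\infty$. For $p=1$, the limit $\tau\downarrow0$ may be replaced by any noise level with $\tau\mathcal E(q)=o(\min_{T_0}|x_j|)$.

## III. NUMERICAL RESULTS

For uniform noise, $c=\beta=1$ and $a=d/M$. By (4), consistent reconstruction has error constants

$$z_1(\infty)=\tfrac23\sqrt{2\pi}\approx1.671,\qquad z_2(\infty)=\sqrt{2\pi}\approx2.507 .$$

**Corollary 1:** Under (A1)–(A3) with uniform noise, $\min z_1<1.352$ and $\min z_2<1.863$. The best exponent therefore asymptotically beats $q=\infty$ by more than 1.8 dB if $p=1$, and by more than 2.5 dB if $p<1$.

The remaining figures in this section are estimates and are not proved. A coarse quadrature of formula (13) below gives minima of about 1.11 and 1.76, both near $\theta=1.2$. This suggests the rule $q\approx1.2\,M/d$, with gains of about 3.5 dB and 3.1 dB.

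The experiment in [2, Fig. 4] has $p=1$, $N=150$, $K=15$, $M=75$ and eight correctly estimated indices. With $w=0$, the rule gives $q\approx2.8$, close to the reported value 3. That experiment is, however, far from the asymptotic regime.

## APPENDIX

We write $\|\cdot\|$ for the Euclidean norm and "w.h.p." for "with probability tending to one."

Call $\Delta:[0,\infty)\to[0,\infty)$ *admissible* if it is continuous and strictly convex, and $\Delta(z)/z$ tends to $0$ at $0$ and to $\infty$ at $\infty$. Then $\Delta(\bar z)=\bar z$ for a unique $\bar z>0$, and

$$v(z)=(z^k-\Delta(z)^k)^{1/k}$$

is strictly concave on $[0,\bar z]$. Its maximizer $z^*$ is interior. If $\Delta$ is differentiable, $z^*$ is the only positive root of $\Delta^{k-1}\Delta'=z^{k-1}$.

*Lemma 1:* Equation (3) has a unique solution, and each $\Delta_\theta$ is admissible. For $\lambda\in(0,\infty]$, let $F(\lambda)=\int\zeta^2d\mu$ and $A(\lambda)=\int g\zeta\,d\mu$, evaluated at $(\theta,z)=(\lambda,1)$. Then

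$$z=\big(F(\lambda)^{2-k}/A(\lambda)^{3-k}\big)^{1/\beta}\quad\text{satisfies}\quad z=z_k(\lambda/z).\tag{5}$$

Moreover, $z_k(\theta)<z_k(\infty)$ for some finite $\theta$.

*Proof:* Let $\theta<\infty$ and $R_0=\Gamma(\beta+1)\theta^{-\beta}=\int e^{-\theta t}d\mu$. For each $\eta>0$, the first equation in (3) has a unique root. It increases with $\eta$ and satisfies

$$\zeta\le\min\{\eta e^{\theta(zg-t)},\ z|g|+\eta\}.\tag{6}$$

The function $R(\eta)=\int e^{\theta(zg-t-\zeta)}d\mu$ decreases continuously and strictly from $e^{\theta^2z^2/2}R_0$ to $0$. The second equation in (3) reads $R(\eta)=R_0$. It therefore determines $\eta$ uniquely, and continuously in $z$.

*Convexity.* Let $z'\ge0$ and $\tilde\zeta\in L^2(\mu)$ satisfy

$$\int e^{\theta(z'g-t-\tilde\zeta)}d\mu\le R_0.\tag{7}$$

Bounding the exponential below by its tangent at $zg-t-\zeta$ gives

$$\int\zeta\tilde\zeta\,d\mu\ge\int\zeta^2d\mu+(z'-z)\int g\zeta\,d\mu .$$

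Equality requires $\tilde\zeta-\zeta=(z'-z)g$. This is impossible for $z'\ne z$, because $g\notin L^2(\mu)$.

Now apply Cauchy–Schwarz to the left side. Taking $z'=z$ shows that $\Delta_\theta(z)$ is the least norm of a function satisfying (7). Taking $z'\ne z$ shows that $\Delta_\theta$ has a strict supporting line at $z$, whose slope is continuous in $z$. Hence $\Delta_\theta$ is strictly convex and differentiable, with

$$\Delta_\theta(z)\Delta_\theta'(z)=\int g\zeta\,d\mu.\tag{8}$$

For large $C$ and small $z$, the function $Cz^2\mathbf 1_{t\le1}$ satisfies (7) with $z'=z$. Thus $\Delta_\theta(z)=O(z^2)$ at $0$.

Rescaling $t$ and $\zeta$ by $z$ gives

$$\Delta_\theta(z)^2=z^{2+\beta}F(\theta z),\qquad \Delta_\theta(z)\Delta_\theta'(z)=z^{1+\beta}A(\theta z).\tag{9}$$

These identities also hold for $\theta=\infty$, where integration gives $A(\infty)=G_\beta$ and $F(\infty)=2G_\beta/(\beta+2)$.

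*Large $\lambda$.* Take $(\theta,z)=(\lambda,1)$, and write $\eta=e^{\lambda\xi}$ and $u=g-t+\xi$. Then $\zeta+\lambda^{-1}\ln\zeta=u$. For $u\le0$ we have $\zeta\le e^{\lambda u}$. For $u>0$, $\zeta$ lies between $u$ and $1$, so $|\zeta-u|\le|\ln u|/\lambda$.

Under the measure $(1+|g|)\mu$, the variable $s=g-t$ has density at most $C(1+|s|)^\beta$ for $s\le0$ and at most $Ce^{-s^2/4}$ for $s\ge0$. Replacing $\zeta$ by $u_+$ therefore changes each of $\int\zeta\,d\mu$, $\int g\zeta\,d\mu$ and $\int\zeta^2d\mu$ by $O(1/\lambda)$, uniformly in $|\xi|\le1$.

Evaluate $R(\eta)=\eta^{-1}\int\zeta\,d\mu$ at $\xi=(\beta\ln\lambda\pm C)/\lambda$ with $C$ large. By monotonicity of $R$, the solution of (3) has

$$\xi=(\beta\ln\lambda+O(1))/\lambda .$$

So $\xi$ is positive and tends to $0$, while $1/\lambda=o(\xi)$. Put $\xi'=\xi G_{\beta+1}/G_\beta$. Expanding $\int gu_+\,d\mu$ and $\int u_+^2\,d\mu$ to first order in $\xi$ gives

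$$\frac{A(\lambda)}{A(\infty)}=1+\xi'+o(\xi),\qquad \frac{F(\lambda)}{F(\infty)}=1+\frac{\beta+2}{\beta+1}\,\xi'+o(\xi).$$

In particular, $\Delta_\theta(z)/z\to\infty$ by (9), so $\Delta_\theta$ is admissible. Equations (4) and (5) follow from (9) and $\Delta^{k-1}\Delta'=z^{k-1}$.

Since $(\beta+2)/(\beta+1)<2$, both $1/A$ and $F/A^2$ are smaller at large finite $\lambda$ than at $\infty$. By (5), this proves the last claim. ∎

Let $B=\{b:\|b\|_q\le\varepsilon\}$, and let $\mathcal F=\{h:n-\Phi h\in B\}$. Thus $x+\tau h$ is feasible exactly when $h\in\mathcal F$. Let $\mathbf g\in\mathbb R^M$ and $\gamma\in\mathbb R^N$ be independent standard Gaussian vectors, independent of $n$. Put

$$D(s)=\operatorname{dist}(n+s\mathbf g,\,B),\qquad s\ge0.$$

This function is convex and vanishes at $0$, so it is nondecreasing.

*Lemma 2:* Let $S\subset\mathbb R^N$ be deterministic and compact.

(a) If w.h.p. $D(\|h\|)>\langle\gamma,h\rangle_+$ for all $h\in S$, then w.h.p. $S\cap\mathcal F=\emptyset$.

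(b) If $S$ is convex and w.h.p. $\langle\gamma,h\rangle>D(\|h\|)$ for some $h\in S$, then w.h.p. $S\cap\mathcal F\ne\emptyset$.

*Proof:* We use Gordon's inequality in the form of [13, Theorem 3]. For compact $X,Y$, continuous $\psi$, real $t$, and independent standard Gaussian $H,g_1,g_2$,

$$\mathbb P\Big(\min_{x\in X}\max_{y\in Y}\,[y^THx+\psi(x,y)]<t\Big)\le2\,\mathbb P\Big(\min_{x\in X}\max_{y\in Y}\,[\|x\|g_1^Ty+\|y\|g_2^Tx+\psi(x,y)]\le t\Big).$$

By right continuity, "$<t$" may be replaced by "$\le t$".

Condition on $n$, and let $q'$ be the conjugate exponent. For a unit vector $u$, put

$$P(h,u)=\langle u,n-\Phi h\rangle-\varepsilon\|u\|_{q'},\qquad Q(h,u)=\langle u,n+\|h\|\mathbf g\rangle-\varepsilon\|u\|_{q'}-\langle\gamma,h\rangle .$$

Then $\max_uQ\le D(\|h\|)-\langle\gamma,h\rangle$, with equality when $D(\|h\|)>0$.

In (a), $\min_h\max_uQ>0$ w.h.p. By Gordon's inequality the same holds for $P$, so no $h\in S$ is feasible.

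In (b), $\min_u\max_h(-Q)>0$ w.h.p., and hence the same holds for $-P$. No hyperplane then strictly separates the compact convex sets $n-\Phi S$ and $B$, so they intersect. ∎

*Lemma 3:* Let $\sigma>0$ be a deterministic sequence. Suppose that $D(z\sigma)/(\sigma\sqrt d)\to\Delta(z)$ in probability for every $z\ge0$, with $\Delta$ admissible. Then $E(q)/\sigma\to z^*$ in probability.

*Proof:* Let $U=T_0\cup\tilde T$. Let $\mathbf s$ be the unit vector supported on $T_0$ and proportional there to $w_j^p|x_j|^{p-1}\operatorname{sgn}x_j$. Define a subspace $L$ and a function $f$ as follows.

- If $p=1$, let $L=\mathbb R^N$ and $f(h)=\langle\mathbf s,h\rangle+(\kappa K)^{-1/2}\sum_{j\notin T_0}w_j|h_j|$.
- If $p<1$, let $L=\{h:w_jh_j=0\text{ for }j\notin T_0\}$, which has dimension $d$, and let $f(h)=\langle\mathbf s,h\rangle$.

In both cases $f$ is convex and positively homogeneous, and $f(h)\ge-\|h\|$.

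*Step 1: a width computation.* For $0\le v\le1$, put

$$W(v)=\max\{\langle\gamma,h\rangle:h\in L,\ \|h\|\le1,\ f(h)\le-v\}.$$

We claim that

$$W(v)/\sqrt d=(1-v^k)^{1/k}+o_P(1),\tag{10}$$

with the upper bound uniform in $v$ and the lower bound valid for each fixed $v<1$. For $p<1$, this follows by splitting $h$ along $\mathbf s$ and its orthogonal complement in $L$.

For $p=1$, the upper bound uses the soft-thresholding argument of [14]. Let $\ell=\sqrt{2\ln(N/K)}$. The constraints give $\|h_{U^c}\|_1\le\sqrt{\kappa K}(1-v)$, so

$$\langle\gamma,h\rangle\le\sqrt d\,(1-v)+\|\gamma_U\|+\|(|\gamma|-\ell)_+\| .$$

Since $\mathbb E(|\gamma_1|-\ell)_+^2\le e^{-\ell^2/2}=K/N$, the last two terms are $O_P(\sqrt K)=o_P(\sqrt d)$.

For the lower bound, let $J$ index the $m=\lceil K\ln(N/K)\rceil$ largest $|\gamma_j|$ outside $U$. For each $\delta\in(0,1)$, the number of $j\notin U$ with $|\gamma_j|\ge(1-\delta)\ell$ is binomial, and its mean divided by $m$ tends to infinity. Hence $\min_J|\gamma_j|\ge(1-o_P(1))\ell$. With $b=\sqrt{1-\kappa K/m}\to1$, take

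$$h=-b\,\mathbf s+\frac{\sqrt{\kappa K}\,(b-v)}{m}\operatorname{sgn}(\gamma_J).$$

This vector has $\|h\|\le1$ and $f(h)=-v$, and it gives the lower bound in (10).

*Step 2: minimizing $f$ on $\mathcal F\cap L$.* By monotonicity, the convergence to $\Delta$ is locally uniform. Fix $\delta>0$. Choose $v_0\in(0,v(z^*))$ so that $v(z)<v_0$ whenever $z\in[0,\bar z]$ and $|z-z^*|\ge\delta$. Consider the following subsets of $L$:

$$\begin{aligned}S_1&=\{\|h\|\le z^*\sigma,\ f(h)\le-v_0\sigma\},\\ S_2&=\{\|h\|=(\bar z+1)\sigma,\ f(h)\le0\},\\ S_3&=\{\|h\|\le(\bar z+1)\sigma,\ \big|\|h\|/\sigma-z^*\big|\ge\delta,\ f(h)\le-v_0\sigma\}.\end{aligned}$$

We apply (10) and Lemma 2 to each set.

- The set $S_1$ meets $\mathcal F$ w.h.p., since $((z^*)^k-v_0^k)^{1/k}>\Delta(z^*)$.
- The set $S_2$ misses $\mathcal F$ w.h.p., since $\Delta(\bar z+1)>\bar z+1$.
- The set $S_3$ misses $\mathcal F$ w.h.p., since $(z^k-v_0^k)^{1/k}<\Delta(z)$ on the compact set $\{z\in[v_0,\bar z+1]:|z-z^*|\ge\delta\}$.

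The convex set $\mathcal F\cap L\cap\{f\le0\}$ contains $0$ and misses $S_2$. It therefore lies in the ball of radius $(\bar z+1)\sigma$. By the statements on $S_1$ and $S_3$, every minimizer of $f$ on $\mathcal F\cap L$ satisfies $\big|\|h\|/\sigma-z^*\big|<\delta$.

*Step 3: returning to (1).* Write $\hat x=x+\tau h$.

For $p=1$, the objective minus its value at $x$ is at least $\tau\sqrt{\kappa K}f(h)$, with equality when $\tau\|h\|\le\min_{T_0}|x_j|$. Thus (1) and the problem in Step 2 have the same minimizers once $\tau(\bar z+1)\sigma\le\min_{T_0}|x_j|$. This also proves the last assertion of Remark 3.

For $p<1$, any feasible point whose objective is no larger than that of $x$ satisfies $\|h_{U^c}\|_p\le\|h_U\|_p$ and $\|\Phi h\|_q\le2\varepsilon$. Under (A3), a Gaussian matrix w.h.p. has the ℓ_1 null space property of order $|U|$, which implies the ℓ_p null space property [15, Chs. 4 and 9]. That is, the closed cone $\{\|h_{U^c}\|_p\le\|h_U\|_p\}$ meets $\ker\Phi$ only at $0$.

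These vectors $h$ therefore lie in a compact set independent of $\tau$. On that set, the objective minus its value at $x$ equals

$$c_x\tau\langle\mathbf s,h\rangle+\tau^p\sum_{j\notin T_0}w_j^p|h_j|^p+O(\tau^2),\qquad c_x>0 .$$

As $\tau\downarrow0$, every limit point of minimizers lies in $L$ and minimizes $f$ on $\mathcal F\cap L$. Step 2 completes the proof. ∎

***Proof of Theorem 1:*** We verify the hypothesis of Lemma 3. Fix $z>0$ and write $y=n+z\sigma\mathbf g$. Since $B$ and the law of $\mathbf g$ are invariant under sign changes, we may assume $n_i\ge0$.

*Case $\theta=0$.* Take $\sigma=\sqrt{V(q)/r}$ and $\Lambda=Mq^{-\beta}$. By (2),

$$q\sigma\to0,\qquad q^2\sigma^2\Lambda\asymp d\to\infty .$$

For $\nu\in\{q-2,\,2q-2,\,3q-4\}$, we have

$$\mathbb E\Big[(1+g_1^2)\sup_{|s|\le z\sigma|g_1|}\big||n_1+s|^\nu-n_1^\nu\big|\Big]=o(q^{-\beta}).\tag{11}$$

Along subsequences with bounded $q$, this follows from dominated convergence. If $q\to\infty$, the supremum is at most $\nu z\sigma|g_1|e^{\nu z\sigma|g_1|}e^{-(\nu-1)(1-n_1)}$. By (A2), the expectation is then $O(q\sigma\cdot q^{-\beta})$.

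Let $\Psi=\|\cdot\|_q^q/q$, $X=\Psi(y)-\Psi(n)$ and $u=\nabla\Psi(y)$. Expand $X$ to second order. The linear term is $O_P(\sigma\sqrt\Lambda)=o_P(q\sigma^2\Lambda)$. The sums $\sum n_i^\nu$ and $\sum g_i^2n_i^\nu$ have means of order $\Lambda$ and variances $O(\Lambda)$. Together with (11), this gives, in probability,

$$X\sim\tfrac12(q-1)z^2\sigma^2Mm_{q-2},\qquad \|u\|^2\sim Mm_{2q-2},\qquad \sum_i|y_i|^{3q-4}=O_P(\Lambda).$$

Convexity of $\Psi$ gives $D(z\sigma)\ge X/\|u\|$.

For the reverse bound, fix $\delta>0$. Put $\eta=(1+\delta)X/\|u\|^2$ and $y_i'=y_i(1-\eta|y_i|^{q-2})_+$. The inequality $(1-s)_+^q\le1-qs+\frac{q(q-1)}2s^2$, valid for $s\ge0$, yields

$$\Psi(y')\le\Psi(y)-\eta\|u\|^2+\tfrac12(q-1)\eta^2\sum_i|y_i|^{3q-4}.$$

Since $q\eta=O_P(q^2\sigma^2)=o_P(1)$, we have $y'\in B$ w.h.p. Also $\|y-y'\|\le(1+\delta)X/\|u\|$. Hence

$$D(z\sigma)\sim X/\|u\|\sim\tfrac12z^2\sigma\sqrt d .$$

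Lemma 3 applies with $\Delta(z)=z^2/2$, for which $z^*=\sqrt k$.

In the two remaining cases, take $\sigma=a$ and $t_i=(1-n_i)/a$, so that $y_i=1+a(zg_i-t_i)$. By (A2), $r\,\mathbb P(t_1\le t)$ tends to $t^\beta$ and is at most $Ct^\beta$. Computing a mean and a variance gives

$$\frac1d\sum_i\varphi_M(t_i,g_i)\to\int\varphi\,d\mu\quad\text{in probability}\tag{12}$$

whenever $\varphi$ is continuous, $\varphi_M\to\varphi$ locally uniformly, and $|\varphi_M|\le Ce^{C|g|-t/C}$ for $0\le t\le1/a$.

*Case $0<\theta<\infty$.* By (12), $\varepsilon^q/d\to R_0$. For any $\eta>0$, let $\zeta$ solve the first equation in (3), and put $y_i'=y_i-a\zeta(t_i,g_i)$. By (6), $|y_i'|\le e^{a(2z|g_i|+\eta-t_i)}$. So (12) gives

$$\|y'\|_q^q/d\to R(\eta),\qquad \|y-y'\|/(a\sqrt d)\to\|\zeta\|_{L^2(\mu)} .$$

If $R(\eta)<R_0$, then $y'\in B$ w.h.p., and $D(za)\le\|y-y'\|$.

If $R(\eta)>R_0$, then $\|y'\|_q>\varepsilon$ w.h.p. Put $u=\nabla\Psi(y')$. Hölder's inequality gives $\langle u,b\rangle\le\langle u,y'\rangle$ for all $b\in B$. As a function of $(t_i,g_i)$, $u_i$ converges to $\zeta/\eta$. Hence, by (12),

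$$\frac{D(za)}{a\sqrt d}\ge\frac{\langle u,y-y'\rangle}{a\sqrt d\,\|u\|}\to\|\zeta\|_{L^2(\mu)} .$$

Letting $\eta$ approach the solution of (3) from both sides gives the limit $\Delta_\theta(z)$.

This case uses only that $\varepsilon^q/d\to R_0$ and that $n\in B$ w.h.p. Since $\|n\|_q^q$ has variance $O(d)$, both facts also hold for the radius in Remark 3.

*Case $\theta=\infty$.* For finite $q$, (2) gives $\mathbb E\varepsilon^q=O(d(qa)^{-\beta})=o(d)$. So every $b\in B$ has at most $\varepsilon^q=o_P(d)$ entries larger than 1. For $q=\infty$ and $\varepsilon\le1$ it has none. By Cauchy–Schwarz and (12), deleting $o_P(d)$ terms changes $\sum_i(zg_i-t_i)_+^2$ by $o_P(d)$. Therefore

$$D(za)^2/(a^2d)\ge\Delta_\infty(z)^2-o_P(1).$$

Conversely, fix $\delta>0$ and obtain $b$ by clipping $y$ at $\pm(1-\delta a)$. For finite $q$, (12) gives

$$\|b\|_q^q\le(1-\delta a)^{q-1/a}\sum_i|y_i|^{1/a}=(1-\delta a)^q\,O_P(d).$$

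Counting the indices with $t_i\le\delta/2$ gives

$$\|n\|_q^q\ge(1-\delta a/2)^q\,d\,\big((\delta/2)^\beta-o_P(1)\big).$$

As $qa\to\infty$, we get $b\in B$ w.h.p. The same holds for $q=\infty$, because some $t_i\le\delta$ w.h.p. Finally,

$$\|y-b\|^2/(a^2d)\to\int(zg-t+\delta)_+^2\,d\mu .$$

Letting $\delta\downarrow0$ completes the proof. ∎

***Proof of Theorem 2:*** Every sequence of exponents has a subsequence along which $qa$ converges in $[0,\infty]$. It therefore suffices to compare the limits in Theorem 1.

*Case $\beta<2$.* If $qa\to0$, then $\mathcal E(q)/a\asymp(qa)^{\beta/2-1}\to\infty$ by (2). Set $z_k(0)=\infty$. Then $\mathcal E(q)/a\to z_k(\theta)$ along every sequence with $qa\to\theta\in[0,\infty]$. By a diagonal argument, $z_k:[0,\infty]\to(0,\infty]$ is continuous. Its minimum is attained neither at $0$ nor, by Lemma 1, at $\infty$. This proves part 1.

*Case $\beta>2$.* Here $a\sqrt r\to\infty$, so every $\theta>0$ is worse than $q=2$. The case $\theta=0$ of Theorem 1 gives the claim. Optimal exponents remain bounded because $V(q)\to\infty$ by (2).

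*Case $\beta=2$.* Here $a^2=1/(cr)$, and $V_*\le1/(8c)$ by (2). It remains to show that $z_k(\theta)^2>k/8$ for all $\theta>0$. For $\theta=\infty$, (4) gives $z_k(\infty)^2=k$.

Take $\theta=1$ and put $\omega=\zeta(0,g)$. For fixed $g$ we have $dt=-(1+\zeta)\,d\zeta/\zeta$. Also $\partial_g\zeta=-z\,\partial_t\zeta$. Using (8) and integrating by parts in $g$ and $t$, we obtain

$$\Delta_1\Delta_1'=z\,\mathbb E(2\omega+\omega^2),\qquad \Delta_1^2=\mathbb E\Big(\frac{\omega^2}2+\frac{5\omega^3}9+\frac{\omega^4}6\Big)>\frac18\,\mathbb E(2\omega+\omega^2)^2 .$$

Jensen's inequality gives $\Delta_1'(z)<\sqrt8\,z$. By (9), $\Delta_\theta(z)=\theta^{-2}\Delta_1(\theta z)$. So for every finite $\theta$,

$$\Delta_\theta'(z)<\sqrt8\,z,\qquad \Delta_\theta(z)<\sqrt2\,z^2 .$$

The equation $\Delta_\theta^{k-1}\Delta_\theta'=z^{k-1}$ now forces $z^2>k/8$. ∎

***Proof of Corollary 1:*** Take $\beta=1$, solve (3) at $(\theta,z)=(1,\lambda)$, and put $\omega=\zeta(0,g)$. Then $\omega+\ln\omega=\ln\eta+\lambda g$. The change of variable used above gives

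$$R(\eta)=\eta^{-1}\mathbb E\Big(\omega+\frac{\omega^2}2\Big),\qquad \Delta_1^2=\mathbb E\Big(\frac{\omega^2}2+\frac{\omega^3}3\Big),\qquad \Delta_1\Delta_1'=\lambda\,\mathbb E\omega,$$

with $R_0=1$. By (5) and (9), the values of $z_k$ are parametrized by

$$z_1=\frac{\Delta_1(\lambda)^2}{\lambda(\mathbb E\omega)^2},\qquad z_2=\frac{\lambda}{\mathbb E\omega},\qquad \theta=\lambda/z_k.\tag{13}$$

Let $\lambda=2$, and first try $\eta=e^{0.7}$. Split the range of $g$ at $\pm0.5$ and $\pm1.5$.

| Cell probability | 0.06681 | 0.24173 | 0.38292 | 0.24173 | 0.06681 |
|---|---|---|---|---|---|
| Conditional mean of $g$ | −1.9387 | −0.9206 | 0 | 0.9206 | 1.9387 |
| $\omega$ at that mean | 0.0401 | 0.2490 | 0.8558 | 1.8996 | 3.3642 |

Both $\omega$ and $\omega^2$ are convex in $g$. Jensen's inequality on each cell gives $\mathbb E\omega>1.074$ and $\mathbb E(\omega+\omega^2/2)>2.03>e^{0.7}$. The solution of (3) therefore has $\eta>e^{0.7}$, and so it too satisfies $\mathbb E\omega>1.074$. By (13), $\min z_2<1.863$.

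Next let $Y=2g+1.4$ and $\tilde\zeta=\frac23(Y-t)_+$, and let $\mathsf N$ be the standard normal distribution function. At $(\theta,z')=(1,2)$, the left side of (7) equals

$$e^{-1.4}\big[e^{3.4}\,\mathsf N(-2.7)+3e^{31/45}\,\mathsf N(41/30)-2\,\mathsf N(0.7)\big]<4.05\,e^{-1.4}<1 .$$

Hence $\Delta_1(2)^2\le\|\tilde\zeta\|_{L^2(\mu)}^2=\frac4{27}\mathbb EY_+^3<3.117$. By (13), $\min z_1<3.117/(2\cdot1.074^2)<1.352$. ∎
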